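# THE COST OF FOLLOWING THE LEADER IN A SEQUENTIAL RECORDING PROCESS

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Brown [1] studied a process in which $m$ real random variables are observed at each of $N$ stages. Before each stage the experimenter must name the variable that is to be recorded. The observations come from a symmetric exponential family whose parameter $\theta$ has a symmetric prior distribution. The obvious policy is to *follow the leader*, that is, to record the variable whose past values have the largest sum.

For $m=2$ and identically distributed stages, Brown proved that this policy maximizes the expectation of every nondecreasing function of the recorded sum. He deduced that it is also best for first passage over a level, provided the variables are nonnegative. He conjectured the first result for all $m$, and proved it for linear payoffs and for 0-1 variables.

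Brown's proof interchanges two consecutive stages, so it needs a payoff which ignores the order of the recorded values. The probability of ruin is not such a criterion, nor is a first passage time when the variables take both signs. We shall see that following the leader can then be beaten, even for $m=2$. This paper asks by how much. A rival policy may be tailored to the criterion and has a new opportunity at every stage, so its advantage might be expected to grow with $N$.

For bounded variables it does not. Suppose that the variables of one stage never differ by more than $d$, and that the parameter is a uniformly random rearrangement of $\theta_1\ge\cdots\ge\theta_m$. Put

$$\kappa(\theta)=\sum_{k=2}^m\frac1k\sum_{j<k}(\theta_j-\theta_k). \tag{1.1}$$

Consider any nonnegative loss which is nonincreasing in each recorded value. Theorem 1 shows that its expectation under the leader policy is at most $e^{d\kappa(\theta)}$ times its expectation under any other policy. This holds for every $m$ and $N$. The variables of a stage may be dependent, and the stages need not be identically distributed. Theorem 2 shows that when the $\theta_j$ are distinct, the factor is attained for every $d$ up to a constant depending only on $\theta$. Thus (1.1) is the exact exponent.

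Three consequences are drawn in §4. For bounded variables and parameters, the inequality conjectured by Brown holds up to a factor independent of $N$, as do its analogues for first passage and ruin. For normal or Poisson variables with a bounded parameter, following the leader gives every decreasing event its best possible exponential rate. For Brownian motions with a symmetric prior on the drifts the factor disappears, and following the leader makes the whole recorded path stochastically largest.

The other optimality results I know for this policy, such as those of Kotłowski [7] and Hartline, Johnsen and Li [6], concern expected totals. For the related two-armed bandit, Feldman's theorem [4] was extended to general utilities of the sum by Chen, Lin and Zhang [2].

Our method is to enclose the process between two auxiliary processes for which following the leader is exactly optimal. Several ingredients come from elsewhere. Induction on a preserved monotonicity property is the standard way to justify greedy rules for parallel queues [11]. For $m=2$ the auxiliary process is Lindley's recursion [9]. Lemma 2(c) is a version of the averaging argument which produces harmonic numbers in the cup game of Dietz and Sleator [3]; see also Kuszmaul [8]. The construction of §5 nests copies of Graham's example for list scheduling [5].

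**2. Formal description of the process.** Let $m\ge2$. For $x\in\mathbb R^m$ and a permutation $\sigma$, write $\sigma x$ for the corresponding rearrangement of $x$. A vector is *ordered* if its coordinates are nonincreasing, and $x^\downarrow$ is the ordered rearrangement of $x$. The coordinate vectors are $e_1,\dots,e_m$.

ASSUMPTION 1. Given $\theta\in\mathbb R^m$, the vectors $x^1,\dots,x^N$ are independent, and $x^n$ has density

$$C_n(\theta)\exp(\theta\cdot x) \tag{2.1}$$

with respect to a $\sigma$-finite measure $\mu_n$ which is invariant under permutations of the coordinates.

ASSUMPTION 2. The prior distribution of $\theta$ is invariant under permutations of the coordinates.

The process is *stationary* if all the $\mu_n$ are equal, which is the case treated in [1]. We write $G_\theta$ for the uniform prior on the rearrangements of a given $\theta$.

A *policy* makes at stage $n$ a choice $i_n\in\{1,\dots,m\}$. The choice is a measurable function of $x^1,\dots,x^{n-1}$ and of a random element $\omega$, which is independent of the parameter and the observations. The *record* of the policy is $Y=(Y_1,\dots,Y_N)$, where $Y_n=x^n_{i_n}$. Put

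$$R_n=Y_1+\cdots+Y_n,\qquad S^n=x^1+\cdots+x^n,\qquad S^0=0.$$

A *leader policy* always chooses a largest coordinate of $S^{n-1}$, breaking ties in any way. Quantities belonging to a leader policy carry an asterisk.

A *loss* is a nonnegative Borel function of the record which is nonincreasing in each coordinate. A *payoff* is a nonnegative Borel function which is nondecreasing in each coordinate. A set is *decreasing* if its indicator is a loss.

For general $\theta$, define $\kappa(\theta)$ by applying (1.1) to $\theta^\downarrow$. Equivalently,

$$\kappa(\theta)=\theta^\downarrow\cdot b=\max_\sigma\,\sigma\theta\cdot b,\qquad b_k=\frac1k+\frac1{k+1}+\cdots+\frac1m-1. \tag{2.2}$$

The vector $b$ is ordered, has sum zero, and satisfies $b_k-b_{k+1}=1/k$. For $m=2$ we have $\kappa=\frac12|\theta_1-\theta_2|$. For $\theta=(\gamma,0,\dots,0)$ with $\gamma>0$ we have $\kappa=\gamma(\frac12+\cdots+\frac1m)$.

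Finally, let

$$\rho(x)=\max_i x_i-\min_i x_i,\qquad c=\max_{n\le N}\rho(x^n),\qquad K=e^{c\kappa(\theta)}. \tag{2.3}$$

The random variable $K$ does not depend on the policy.

**3. Statement and proof of the comparison theorem.**

THEOREM 1. *Let Assumptions 1 and 2 hold. Let $Y^*$ be the record of a leader policy and $Y$ the record of any policy. Then for every loss $\varphi$ and every payoff $w$, almost surely,*

$$E(\varphi(Y^*)\mid K)\le K\,E(\varphi(Y)\mid K), \tag{3.1}$$

$$E(w(Y)\mid K)\le \min(K,m)\,E(w(Y^*)\mid K). \tag{3.2}$$

The proof uses two orderings and two classes of functions. Write $\Sigma_k(u)=u_1+\cdots+u_k$. As usual, $v\prec u$ means that $v$ and $u$ have the same sum and

$$\sum_{j\in J}v_j\le\Sigma_{|J|}(u^\downarrow) \tag{3.3}$$

for all $J\subseteq\{1,\dots,m\}$. For ordered $u$, write $v\preceq u$ if the sums are equal and (3.3) holds for those $J$ which contain 1. Thus $v^\downarrow\preceq u$ if and only if $v\prec u$.

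Let $\mathcal S$ be the class of finite symmetric convex functions on $\mathbb R^m$. If $H\in\mathcal S$ and $v\prec u$, then $H(v)\le H(u)$ [10, Chapter 3]. Let $\mathcal M$ be the class of finite convex functions which are symmetric in the last $m-1$ coordinates and nondecreasing in each direction $e_1-e_j$. Both classes are closed under nonnegative linear combinations.

In the first lemma, $x$ is a uniformly random rearrangement of a fixed vector, $Q$ denotes expectation, and $t,t'$ range over the values of the coordinates of that vector.

LEMMA 1. (a) *If $F\in\mathcal M$, $u$ is ordered and $v\preceq u$, then $F(v)\le F(u)$. Moreover $F(s^\downarrow)=\max_\sigma F(\sigma s)$, and this function of $s$ belongs to $\mathcal S$.*

(b) *If $F_t\in\mathcal M$ for each $t$, then $v\mapsto QF_{x_1}(v+x)$ belongs to $\mathcal M$.*

(c) *If $F_t-F_{t'}\in\mathcal M$ whenever $t<t'$, then for all $i$ and $v$,*

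$$QF_{x_i}(v+x)\ge QF_{x_1}(v+x).$$

*If instead $F_t-F_{t'}\in\mathcal M$ whenever $t>t'$, the inequality is reversed.*

*Proof.* (a) Let $q$ be a subgradient of $F$ at $v$. Monotonicity in the direction $e_1-e_j$ gives $q_1\ge q_j$. Permuting the last $m-1$ coordinates of $v$ changes neither $F(v)$ nor the hypothesis, so we may suppose that $q$ is ordered. Then

$$F(u)-F(v)\ge q\cdot(u-v)=\sum_{k<m}(q_k-q_{k+1})\bigl(\Sigma_k(u)-\Sigma_k(v)\bigr)\ge0.$$

The second assertion follows because $\sigma s\preceq s^\downarrow$ and a maximum of convex functions is convex.

(b) Translation and averaging preserve convexity and monotonicity. The required symmetry holds because the law of $x$ is invariant under permutations fixing 1.

(c) Rearrangements with $x_1=x_i$ contribute nothing to the difference of the two sides. Pair each $x$ having $x_1>x_i$ with the vector $x'$ obtained by exchanging these two coordinates. The pair contributes a positive multiple of $D(v+x)-D(v+x')$, where $D=F_{x_i}-F_{x_1}$. Since $x-x'=(x_1-x_i)(e_1-e_i)$, this has the stated sign. ∎

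We next define a substitute for the operation $v\mapsto v^\downarrow$. Fix $a\ge0$. Among the ordered vectors $u$ with $v\preceq u+ab$ there is one which is least for $\prec$. Indeed, $u$ is ordered exactly when $k\mapsto\Sigma_k(u)$ is concave on $\{0,\dots,m\}$, and the constraint reads

$$\Sigma_k(u)\ge\max_{J\ni1,\ |J|=k}\ \sum_{j\in J}v_j-a\Sigma_k(b),\qquad 1\le k\le m,$$

with equality at $k=m$. Give the right side the value 0 at $k=0$. Its least concave majorant agrees with it at $0$ and $m$, and supplies the partial sums of the required vector. Call this vector $p_a(v)$.

For $m=2$, ordering replaces the difference $v_1-v_2$ by its absolute value, whereas $p_0$ replaces it by its positive part. The second operation is monotone and the first is not.

LEMMA 2. (a) *If $H\in\mathcal S$, then $H\circ p_a\in\mathcal M$.*

(b) *We have $p_0(v)\prec v$, $\ p_a(v+ab)\prec p_0(v)$, and $p_a(0)=0$.*

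(c) *If $v_j\le v_1+a$ for all $j$, then $p_a(v^\downarrow)=p_a(v)$.*

*Proof.* (a) For ordered $u$, the condition $v\preceq u+ab$ is a system of linear constraints on $(v,u)$. By minimality, for $0\le\lambda\le1$,

$$p_a(\lambda v+(1-\lambda)v')\prec\lambda p_a(v)+(1-\lambda)p_a(v').$$

Hence $H\circ p_a$ is convex. The constraints are symmetric in $v_2,\dots,v_m$, and they become stronger when a positive multiple of $e_1-e_j$ is added to $v$. This gives the other two properties.

(b) Apply minimality to the relations $v\preceq v^\downarrow$, $\ v+ab\preceq p_0(v)+ab$, and $0\preceq ab$.

(c) Let $u$ be ordered and put $U=u+ab$. It suffices to show that $v\preceq U$ implies $v\prec U$, since $v$ and $v^\downarrow$ then impose the same constraints on $u$. Let $J$ be a set of $k\ge1$ indices which does not contain 1. By hypothesis $\sum_J v_j\le k(v_1+a)$. Applying (3.3) to $J\cup\{1\}$ therefore gives

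$$(k+1)\sum_{j\in J}v_j\le k\Bigl(\sum_{j\in J}v_j+v_1+a\Bigr)\le k\Sigma_{k+1}(U)+ka.$$

On the other hand $U_i-U_{i+1}\ge a/i$, so

$$(k+1)\Sigma_k(U)-k\Sigma_{k+1}(U)=\sum_{i=1}^k i\,(U_i-U_{i+1})\ge ka.$$

Together these give $\sum_J v_j\le\Sigma_k(U)$. ∎

*Proof of Theorem 1.* Condition on $\omega$, on $\theta^\downarrow$, and on $(x^1)^\downarrow,\dots,(x^N)^\downarrow$. It is enough to prove the inequalities under this conditioning. The policies are now deterministic, $c$ and $K$ are constants, and there are finitely many outcomes. For the rest of the proof, $\theta$ stands for the ordered parameter.

Let $Q$ denote expectation when the $x^n$ are independent uniform rearrangements of the given vectors, and put

$$L(s)=\frac1{m!}\sum_\sigma\exp(\sigma\theta\cdot s).$$

Then $L\in\mathcal S$. By (2.1) and the symmetry of the prior, the $\mu_n$ and the $C_n$, the conditional expectation of a function $f$ of the record is

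$$Q[f(Y)L(S^N)]\,\big/\,Q[L(S^N)]. \tag{3.4}$$

The denominator does not depend on the policy.

Fix $f\ge0$. Define functions $g_n$ backward from $n=N$ by

$$\begin{aligned}g_N(y_1,\dots,y_N;s)&=f(y_1,\dots,y_N)L(s),\\ g_{n-1}(y_1,\dots,y_{n-1};s)&=Q\,g_n\bigl(y_1,\dots,y_{n-1},x^n_1;\ p_0(s^\downarrow+x^n)\bigr).\end{aligned} \tag{3.5}$$

By Lemmas 2(a), 1(b) and 1(a), the linear operator

$$(T_{n,t}H)(s)=Q\bigl[\mathbf 1\{x_1^n=t\}\,H(p_0(s^\downarrow+x^n))\bigr]$$

maps $\mathcal S$ into $\mathcal S$. Also

$$g_n(y_1,\dots,y_n;\cdot)=\sum_{y_{n+1},\dots,y_N}f(y_1,\dots,y_N)\,T_{n+1,y_{n+1}}\cdots T_{N,y_N}L.$$

Hence, for fixed $y_1,\dots,y_{n-1}$, the functions $h_t=g_n(y_1,\dots,y_{n-1},t;\cdot)$ belong to $\mathcal S$. The same formula shows that $h_t-h_{t'}\in\mathcal S$ when $f$ is a loss and $t<t'$, and also when $f$ is a payoff and $t>t'$.

We claim that

$$Q[f(Y)L(S^N)]\ge g_0(0)\quad\text{if the policy is a leader policy or $f$ is a loss}, \tag{3.6}$$

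$$Q[f(Y)L(S^N)]\le Kg_0(0)\quad\text{if the policy is a leader policy or $f$ is a payoff}. \tag{3.7}$$

Fix the first $n-1$ observations, and write $s=S^{n-1}$, $x=x^n$, $i=i_n$. We omit the first $n-1$ recorded values from the notation. Since the $h_t$ and the law of $x$ are symmetric, we may relabel the coordinates so that $s$ is ordered. For a leader policy we do this so that $i=1$.

Under either hypothesis of (3.6),

$$Qh_{x_i}(s+x)\ge Qh_{x_i}(p_0(s+x))\ge Qh_{x_1}(p_0(s+x))=g_{n-1}(s).$$

The first inequality follows from Lemma 2(b). The second is trivial if $i=1$, and follows from Lemmas 2(a) and 1(c) if $f$ is a loss. Thus $g_n(Y_1,\dots,Y_n;S^n)$ is a submartingale under $Q$, which proves (3.6).

For (3.7), put $u=p_c(s)$ and $F(v)=Qh_{x_1}(p_c(v+x))$. Then $F\in\mathcal M$ and $s\preceq u+cb$. Since $s$ is ordered and $\rho(x)\le c$, no coordinate of $s+x$ exceeds the first by more than $c$. Therefore

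$$\begin{aligned}Qh_{x_i}\bigl(p_c((s+x)^\downarrow)\bigr)&=Qh_{x_i}(p_c(s+x))&&\text{by Lemma 2(c)}\\ &\le F(s)&&\text{since $i=1$, or by Lemma 1(c)}\\ &\le F(u+cb)&&\text{by Lemma 1(a)}\\ &\le Qh_{x_1}(p_0(u+x))&&\text{by Lemma 2(b)}\\ &=g_{n-1}(p_c(s)).\end{aligned}$$

So with $u^n=p_c((S^n)^\downarrow)$, the sequence $g_n(Y_1,\dots,Y_n;u^n)$ is a supermartingale under $Q$. As $u^0=0$, we obtain $Q[f(Y)L(u^N)]\le g_0(0)$. Finally $S^N\prec u^N+cb$, so (2.2) gives

$$L(S^N)\le L(u^N+cb)\le e^{c\kappa(\theta)}L(u^N).$$

This proves (3.7).

For $f=\varphi$, apply (3.7) to the leader policy and (3.6) to the other policy. This gives (3.1). For $f=w$, apply (3.6) to the leader policy and (3.7) to the other. This gives (3.2) with the factor $K$.

It remains to obtain the factor $m$. Let $L_1(s)$ be the average of $\exp(\sigma\theta\cdot s)$ over the permutations which fix 1. Then $L_1\in\mathcal M$ and $L(s)\ge L_1(s^\downarrow)/m$. By Lemma 1(a),

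$$Q\bigl[\mathbf 1\{x_1=t\}L_1((s+x)^\downarrow)\bigr]\ge Q\bigl[\mathbf 1\{x_1=t\}L_1(s+x)\bigr]=L_1(s)\,Q\bigl[\mathbf 1\{x_1=t\}e^{\theta\cdot x}\bigr].$$

Using this at each stage, with the relabeling above, we find

$$Q\bigl[\mathbf 1\{Y^*=y\}L(S^N)\bigr]\ge\frac1m\prod_{n=1}^N Q\bigl[\mathbf 1\{x^n_1=y_n\}e^{\theta\cdot x^n}\bigr].$$

Divide by $Q[L(S^N)]=\prod_nQe^{\theta\cdot x^n}$. In terms of the conditional law (3.4), the result is $P(Y^*=y)\ge P(Z=y)/m$, where $Z$ is the sequence of values of a coordinate having the largest parameter. Hence $Ew(Z)\le m\,Ew(Y^*)$.

Given the arrangement of the parameter, the $Z_n$ are independent. Each $Z_n$ is stochastically at least as large as any other coordinate of $x^n$, as one sees by pairing the outcomes which differ by an exchange of the two coordinates. The function

$$w_n(y_1,\dots,y_n)=Ew(y_1,\dots,y_n,Z_{n+1},\dots,Z_N)$$

is nondecreasing, so $w_n(Y_1,\dots,Y_n)$ is a supermartingale for every policy. Thus $Ew(Y)\le Ew(Z)$, and (3.2) follows. ∎

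**4. Corollaries to the theorem.** In the first corollary the process may continue indefinitely. Let $n_r$ be the first $n\ge1$ with $R_n>r$, and let $n_r=\infty$ if there is none. The variables may take either sign.

COROLLARY 1. *Let Assumptions 1 and 2 hold for every $N$. Suppose that almost surely $\rho(x^n)\le d$ for all $n$ and $\kappa(\theta)\le\kappa_0$. Put $K_0=e^{d\kappa_0}$. Then for every policy and all $N$ and $r$,*

$$P(R_N^*\le r)\le K_0P(R_N\le r),\qquad P(R_N>r)\le\min(K_0,m)\,P(R_N^*>r), \tag{4.1}$$

$$P(\inf_n R_n^*<r)\le K_0P(\inf_n R_n<r),\qquad Ef(n_r^*)\le K_0Ef(n_r), \tag{4.2}$$

*where $f$ is any nonnegative nondecreasing function on $\{1,2,\dots,\infty\}$.*

*Proof.* The events $\{R_N\le r\}$, $\{\min_{n\le N}R_n<r\}$ and $\{n_r>N\}$ are decreasing. Theorem 1 gives (4.1), and letting $N\to\infty$ gives the first part of (4.2). It also gives $P(n_r^*>N)\le K_0P(n_r>N)$, and in the limit the same bound for $\{n_r=\infty\}$. Hence $P(f(n^*_r)>t)\le K_0P(f(n_r)>t)$ for every $t\ge0$. Integrate over $t$. ∎

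Brown's conjecture asserts (4.1) for stationary processes with $K_0$ replaced by 1.

The bounds also have a form without a prior. If ties are broken uniformly at random, $Y^*$ has the same law under all rearrangements of $\theta$. Taking the prior $G_\theta$, we see that when $c\le d$ almost surely,

$$E_\theta\,\varphi(Y^*)\le e^{d\kappa(\theta)}\max_\sigma E_{\sigma\theta}\,\varphi(Y)$$

for every $\theta$, every loss and every policy.

The second corollary allows unbounded variables. Its moment condition holds, for example, for independent unit-variance normal variables or independent Poisson variables when the prior has compact support.

COROLLARY 2. *Let the process be stationary and satisfy Assumptions 1 and 2. Suppose that $B_q=E\exp(q\kappa(\theta)\rho(x^1))$ is finite for every $q>1$. Let $A_N\subseteq\mathbb R^N$ be decreasing sets, let $P_N^*=P(Y^*\in A_N)$, and let $P_N$ be the infimum of $P(Y\in A_N)$ over all policies. Then*

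$$P_N\le P_N^*\le(NB_q)^{1/q}P_N^{1-1/q}. \tag{4.3}$$

*In particular, $N^{-1}\log P_N^*$ and $N^{-1}\log P_N$ have the same upper limit and the same lower limit.*

*Proof.* By (3.1), $P_N^*\le E[K\mathbf 1\{Y\in A_N\}]$ for every policy. Since $EK^q\le NB_q$, Hölder's inequality gives (4.3). Take logarithms, divide by $N$, and let first $N$ and then $q$ tend to infinity. ∎

For the third corollary let $X(t)=\theta t+W(t)$, $0\le t\le1$, where $W$ is a standard Brownian motion in $\mathbb R^m$ independent of $\theta$. A policy is now a process $\xi(t)$ with values in $\{e_1,\dots,e_m\}$ which is progressively measurable for the filtration of $X$. Its recorded path is $R(t)=\int_0^t\xi\cdot dX$. The leader policy $\xi^*$ chooses a largest coordinate of $X(t)$.

COROLLARY 3. *Under Assumption 2, $E\varphi(R^*)\le E\varphi(R)$ for every policy and every bounded continuous functional $\varphi$ on $C[0,1]$ which is nonincreasing for the pointwise order.*

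*Proof.* We may suppose $\varphi\ge0$. Divide $[0,1]$ into $N$ equal intervals. The increments of $X$ satisfy Assumption 1, with $\mu_n$ the centered normal law of covariance $N^{-1}I$. The Brownian bridges over the intervals are independent of $\theta$ and of the increments, so they may serve as $\omega$.

On each interval let $\xi_N$ be a coordinate vector nearest to the average of $\xi$ over the preceding interval, taking $e_1$ on the first. Let $\xi_N^*$ be the value of $\xi^*$ at the left endpoint. These are policies in the sense of §2, and the second is a leader policy.

We have $E\int_0^1|\xi_N-\xi|^2dt\to0$, because the averages converge in mean square and rounding at most doubles the error. The same holds for $\xi_N^*-\xi^*$, because $X$ is continuous and a tie at a fixed $t>0$ has probability zero. By Doob's inequality the recorded paths converge uniformly in probability to $R$ and $R^*$. So do their polygonal interpolations $\widehat R_N$ and $\widehat R_N^*$.

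Now $\varphi(\widehat R_N)$ is a loss as a function of the recorded increments. Thus (3.1) gives

$$E[K^{-1}\varphi(\widehat R_N^*)]\le E\varphi(\widehat R_N).$$

Since $X$ is uniformly continuous, $K\to1$ almost surely as $N\to\infty$. Bounded convergence finishes the proof. ∎

**5. Sharpness of the bound.** We begin with an example showing that the sign restriction in Brown's first passage result [1, Corollary 2] cannot be dropped.

Let $m=2$ and take the prior $G_\theta$, with $\kappa=\frac12|\theta_1-\theta_2|>0$. Let the process be stationary. An observation is a rearrangement of $(-2d,-\frac32d)$ with probability $\eta$, and of $(4d,5d)$ otherwise, so that $c\le d$. The event $n_0>3$ can occur in exactly two ways. Either the first three observations are all negative, or they are negative, negative and positive, and the smaller coordinate is recorded each time.

Given the second pattern of signs, a particular outcome has probability

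$$\frac{\cosh\bigl(\kappa(S_1^3-S_2^3)\bigr)}{8\cosh^2(\kappa d/2)\cosh(\kappa d)}.$$

If a leader policy records the smaller coordinate three times, then $|S_1^n-S_2^n|$ takes the values $d/2,\,0,\,d$. If the policy with choices $1,1,2$ does so, it takes the values $d/2,\,d,\,0$. The first pattern of signs has probability $\eta^3$ and the second $\eta^2(1-\eta)$. Therefore

$$\lim_{\eta\to0}\frac{P(n_0^*>3)}{P(n_0>3)}=\cosh(d\kappa). \tag{5.1}$$

So for $m=2$ the factor $e^{d\kappa}$ is within a factor 2 of the best possible. For general $m$ we have the following.

THEOREM 2. *Let $\theta_1>\cdots>\theta_m$ and take the prior $G_\theta$. There are $N$ and $\delta>0$, depending only on $\theta$, with the following property. For every $d>0$ there exist a stationary process satisfying Assumption 1, with finitely many outcomes and $c\le d$, a set $A=\{y:y_n\le r_n\text{ for all }n\le N\}$, and a policy, such that for every leader policy*

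$$P(Y^*\in A)\ge\delta\,e^{d\kappa(\theta)}\,P(Y\in A)>0. \tag{5.2}$$

*Proof.* We first construct a process which is not stationary. Put

$$D_k=\sum_{j<k}(\theta_j-\theta_k),\qquad D=\sum_{k=2}^mD_k,\qquad\gamma=\min_{j<m}(\theta_j-\theta_{j+1}).$$

Then $\kappa(\theta)=\sum_kD_k/k$. Fix an even integer $M\ge2D/\gamma$. Below, $C$ denotes constants depending only on $\theta$.

Say that a stage has *type* $(l,t)$ if $\mu_n$ is counting measure on the vectors $t\mathbf 1_B$, where $B\subseteq\{1,\dots,m\}$ and $|B|=l$. Label the coordinates so that the true parameter is ordered, and put $\Delta(B)=\Sigma_l(\theta)-\sum_{j\in B}\theta_j$. This quantity is nonnegative and vanishes for $B=\{1,\dots,l\}$. Hence, given the parameter,

$$2^{-m}e^{-t\Delta(B)}\le P(x^n=t\mathbf 1_B)\le e^{-t\Delta(B)}. \tag{5.3}$$

The process consists of blocks numbered $k=m,m-1,\dots,2$, in that order. Block $k$ has $k(k-1)$ *short* stages of type $(k-1,d/k)$, then one *long* stage of type $(k-1,d)$, and then $M$ *free* stages of type $(k-1,d)$. Let $N$ be the total number of stages. Let $A_0$ be the set of records which are zero at every short and long stage.

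The rival policy enters block $k$ with a set $J_k$ of $k$ indices. It records one member of $J_k$ at the long stage, and each of the other members at $k$ of the short stages. Its choices at the free stages are immaterial. The set $J_m$ contains all indices, and $J_{k-1}$ is a set $B$ which occurs most often in the free stages of block $k$.

By (5.3), a free stage of block $k$ yields a set other than $\{1,\dots,k-1\}$ with probability at most $2^me^{-d\gamma}$. If $J_{k-1}\ne\{1,\dots,k-1\}$, this must happen at least $M/2$ times. The probability of that is at most

$$2^M(2^me^{-d\gamma})^{M/2}\le Ce^{-dD}.$$

Suppose instead that a block $k$ is entered with $J_k=\{1,\dots,k\}$. A set $B$ of size $k-1$ which omits an index $j\le k$ has $\Delta(B)\ge\theta_j-\theta_k$. So coordinate $j$ is zero at a stage of type $(k-1,t)$ with probability at most $2^me^{-t(\theta_j-\theta_k)}$. For each $j\in J_k$, the values of $t$ at the short and long stages assigned to $j$ add up to $d$. The conditional probability of recording zero at all short and long stages of the block is therefore at most $Ce^{-dD_k}$. Combining these estimates gives

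$$P(Y\in A_0)\le Ce^{-dD}. \tag{5.4}$$

This probability is positive, because at each stage any given coordinate can be zero.

Now take a leader policy and fix $\omega$. We construct one sequence of observations on which $Y^*\in A_0$. At the start of block $k$ there will be a set $I_k$ of $k$ coordinates whose sums are equal and strictly exceed all the others. Initially $I_m$ contains every coordinate.

At each short or long stage of the block the policy chooses some $j\in I_k$, and we take $B=I_k\setminus\{j\}$. Coordinates outside $I_k$ receive zero and stay behind. The chosen coordinate loses ground to the other members of $I_k$, so the choices at the short stages run through $I_k$ in complete rounds. After these stages each member has been chosen $k-1$ times, and their sums are again equal. Let $I_{k-1}$ be the set $B$ used at the long stage, and take $B=I_{k-1}$ at all the free stages.

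With probability $1/m!$ the parameter is so arranged that, for every $k$, the set $I_k$ carries its $k$ largest coordinates. For this arrangement $\Delta(B)=0$ at the long and free stages. The sum of $t\Delta(B)$ over the short stages of block $k$ is $d(k-1)D_k/k$. By (5.3), and after averaging over $\omega$,

$$P(Y^*\in A_0)\ge\frac{2^{-mN}}{m!}\exp\Bigl(-d\sum_{k=2}^m\frac{k-1}kD_k\Bigr)=\frac{2^{-mN}}{m!}\,e^{d\kappa(\theta)}e^{-dD}. \tag{5.5}$$

Comparing (5.4) and (5.5) gives the required ratio for this process.

To make the process stationary, translate $\mu_n$ by $2nd\,(1,\dots,1)$. Let $\mu$ be a positive linear combination of these $N$ translates, which we call its components. Choose the coefficients so that an observation comes from component $n$ with probability proportional to $\tau^n$, where $\tau>1$. These probabilities are the same for all arrangements of $\theta$, and we still have $c\le d$. Put $r_n=2nd$ if stage $n$ was short or long, and $r_n=(2n+1)d$ if it was free.

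A record can lie in $A$ only if, for every $n$, the $n$th observation comes from a component numbered at most $n$. Let $\Pi$ be the probability that it comes from component $n$ for every $n$. The other admissible sequences of components have total probability at most $N!\,\Pi/\tau$.

Given the sequence of components $1,2,\dots,N$, the process is a translate of the one constructed above. The translation does not change the leaders, and it carries $A_0$ to $A$. Use the same rival policy, extended in any way to other histories. Then

$$P(Y^*\in A)\ge\Pi\,P(Y^*\in A_0),\qquad 0<P(Y\in A)\le\Pi\bigl(P(Y\in A_0)+N!/\tau\bigr),$$

where the probabilities of $A_0$ refer to the first process. Choose $\tau$ so large that $N!/\tau\le e^{-dD}$. Now (5.2) follows from (5.4) and (5.5). ∎

For distinct $\theta_j$, the two theorems place the best factor for losses between $\delta e^{d\kappa(\theta)}$ and $e^{d\kappa(\theta)}$. I have not determined its exact value, and no sharpness is claimed for (3.2). The events used in this section depend on the order of the recorded values. They do not decide the best factor for losses depending only on $R_N$ in a stationary process with $m\ge3$.
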